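\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Id}{\mathrm I}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title[Outlier fluctuations with heavy tails]{Finite rank perturbation of heavy-tailed non-Hermitian random matrices: outlier fluctuations and optimal moment exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the outliers of $n^{-1/2}A_n+C_n$, where $A_n$ has i.i.d. centered entries of variance one and $C_n$ is deterministic, of bounded rank and norm. Let $\theta$ be an isolated eigenvalue of $C_n$ with a fixed, well conditioned Jordan structure and largest block size $p$. If $|\theta|-1$ is bounded below by a positive constant, we find the limit law of the outlier fluctuations with no further moment assumption. With a moment of order $\alpha\in(2,8/3]$, the result holds for $|\theta|-1\geq n^{-\gamma}$, $\gamma<2-4/\alpha$, provided $|\theta|-1\gg n^{-1/(2p+1)}$. At the critical scale $n^{-1/(2p+1)}$ we obtain the limit law of the spectral radius, when $\alpha>2+2/(4p+1)$ and the other eigenvalues of $C_n$ stay inside the unit disk. The exponents $2-4/\alpha$ and $2+2/(4p+1)$ cannot be improved.
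\end{abstract}

\maketitle

\section{Introduction}

Let $A_n=(a_{ij})_{1\leq i,j\leq n}$ have as entries independent copies of a complex random variable $a$ with
\begin{equation}\label{moments}
\E[a]=0,\qquad \E[|a|^2]=1,
\end{equation}
and put $X=n^{-1/2}A_n$ and $\tau=\E[a^2]$. Condition \eqref{moments} is in force throughout. It is enough for the circular law \cite{TV}. It also gives convergence in probability of the spectral radius $\rho(X)$ to $1$ \cite{BCG}, although $\|X\|$ may diverge; see \cite{BCCT} for an earlier result. For light tails, nearly optimal rates of convergence are known \cite{AEK}.

Now add a deterministic matrix $C_n$ of bounded rank and norm. Under a fourth moment, Tao \cite{Tao} showed that the eigenvalues of $X+C_n$ outside the unit disk approach those of $C_n$. Han \cite[Theorem 1.2]{Han} removed the fourth moment when $C_n$ has boundedly many nonzero entries, or entries of size $O(1/n)$. Locations of outliers for more general finite rank deformations are treated in \cite{HLN}. The fluctuations of the outliers have required stronger hypotheses. They were found for invariant ensembles in \cite{BR}, and for certain localized perturbations under four moments in \cite{BC}. Rajagopalan \cite[Theorem 4]{Raj} covered general Jordan forms and eigenvectors using between $4+\epsilon$ and $8+\epsilon$ moments, and conjectured that four suffice. Han points out that his method gives neither the fluctuations nor the behavior of the resolvent.

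Our first aim is to show that two moments suffice for the fluctuations. Our second aim is to determine how many moments are needed when an eigenvalue of $C_n$ approaches the unit circle, down to the scale at which the outlier ceases to be isolated.

We usually omit the index $n$. A \emph{bounded vector} is a deterministic sequence $u\in\mathbb C^n$ of bounded Euclidean norm. We write w.h.p. for ``with probability $1-o(1)$'', and $O_\PP$, $o_\PP$ for orders in probability.

\subsection{Spectral radius and resolvent of heavy-tailed i.i.d. matrices}

Call a sequence $\delta=\delta_n\in(0,1/2]$ \emph{admissible} if either $\inf_n\delta_n>0$, or there are $\alpha,\gamma$ such that, for large $n$,
\begin{equation}\label{adm}
2<\alpha\leq \tfrac83,\qquad \E|a|^\alpha<\infty,\qquad 0<\gamma<2-\tfrac4\alpha,\qquad \delta_n\geq n^{-\gamma}.
\end{equation}
The first alternative asks for nothing beyond \eqref{moments}. Let $\Gamma_\ell$, $\ell\geq1$, be $n\times n$ matrices, independent of each other and of $A_n$, with i.i.d. centered Gaussian entries $g$ satisfying $\E|g|^2=1$ and $\E g^2=\tau^\ell$. For $|z|<1$ set
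$$
\xi_{v,u}(z)=\sqrt n\,v^*\big((\Id-zX)^{-1}-\Id\big)u,\qquad
\mathcal A(z)=zA_n+\sum_{\ell\geq2}z^\ell\Gamma_\ell .
$$

\begin{theorem}\label{resolvent}
Let $\delta$ be admissible.
\begin{enumerate}
\item W.h.p., $\rho(X)<(1-\delta)^{-1}$.
\item For bounded vectors $u,v$ and deterministic $\omega=\omega_n$ of modulus one,
$$
\sup_{|z|\leq1-\delta}\delta^{5/4}\,|1-\omega z|^{-3/4}\,|\xi_{v,u}(z)|=O_\PP(1).
$$
\item Take a fixed number of bounded vectors $u_b,v_b$ and deterministic points $|z_b|\leq 1-\delta$. The random vectors
$$
\big(\sqrt\delta\,\xi_{v_b,u_b}(z_b)\big)_b\qquad\text{and}\qquad\big(\sqrt\delta\,v_b^*\mathcal A(z_b)u_b\big)_b
$$
are tight, and have the same limits in law along the same subsequences.
\end{enumerate}
\end{theorem}

Under \eqref{adm}, the proof builds an approximate inverse of $\Id-zX$ from walks with few self-intersections. Expansions of this type are used for sparse graphs in \cite{Mas,BLM}, and we count walks through their skeletons as in \cite{FS}. The idea of excluding heavy cycles comes from \cite{BCCT}. We impose such a restriction only on the edges that are repeated, so the remaining entries stay centered and no symmetry of $a$ is needed. A potential function then turns the restriction into a bound at each vertex (Lemma \ref{count}). The case of two moments follows from the case of bounded entries by the orthogonality of minors, which is the mechanism behind \cite{BCG} and \cite{Han}.

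\subsection{Finite rank perturbation: fluctuations of outliers}

A matrix of bounded rank and norm can be written as $C_n=UV^*$, where $U,V$ are $n\times r$, $r$ is fixed, and $\|U\|,\|V\|$ are bounded. Its nonzero eigenvalues are those of $\Theta=V^*U$. Let $J_p(\theta)$ be the upper triangular Jordan block of size $p$. We assume that such a factorization can be chosen with
\begin{equation}\label{jordan}
\Theta=\diag\big(J_{p_1}(\theta),\dots,J_{p_d}(\theta),\Theta'\big),\qquad \inf_n\dist(\theta,\spec\Theta')>0.
\end{equation}
Here $p_1\geq\dots\geq p_d$ are fixed, while $\theta$ and $\Theta'$ may depend on $n$. Let $u_b$ be the column of $U$ at the first index of the $b$-th block, and $v_b$ the column of $V$ at its last index. These are right and left eigenvectors of $C_n$. They may be localized, delocalized, or anything in between.

For a $d\times d$ matrix $M$, let $M_{\geq p}$ and $M_{>p}$ be its principal submatrices on $\{b:p_b\geq p\}$ and $\{b:p_b>p\}$. Let $M^{(p)}$ be the Schur complement of $M_{>p}$ in $M_{\geq p}$.

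\begin{theorem}\label{main}
Assume \eqref{moments}, \eqref{jordan} and one of the following:
\begin{enumerate}
\item $\inf_n|\theta|>1$;
\item \eqref{adm} holds with $\delta_n=|\theta|-1$, and $n(|\theta|-1)^{2p_1+1}\to\infty$.
\end{enumerate}
Put $\sigma_n=(n(|\theta|^2-1))^{-1/2}$, and pass to a subsequence along which the tight sequence
$$
M_n=\sqrt{|\theta|^2-1}\,\big(v_b^*\mathcal A(1/\theta)u_{b'}\big)_{b,b'\leq d}
$$
converges in law to some $M$. Almost surely, $M^{(p)}$ is defined and invertible for each block size $p$. For a small constant $c_1>0$, w.h.p. $X+C_n$ has exactly $p_1+\dots+p_d$ eigenvalues $\lambda$ with $|\lambda-\theta|\leq c_1(|\theta|-1)$. They split into groups, one for each block size $p$, such that the multisets
$$
\big\{\sigma_n^{-1/p}(\lambda-\theta):\lambda\text{ in group }p\big\}
$$
converge jointly in law to the multisets of all $p$-th roots of the eigenvalues of $M^{(p)}$.
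\end{theorem}

For example, let $C_n=\theta uu^*$ with $\|u\|=1$ and $|\theta|>1$ fixed. Then $\sqrt n(\lambda-\theta)$ is asymptotically distributed as $u^*A_nu$ plus an independent Gaussian variable of variance $(|\theta|^2-1)^{-1}$. In case (1) the limit has the form found in \cite{Raj}, and we obtain it with two moments in place of the conjectured four.

The resolvent estimate also applies without \eqref{jordan}, and to some perturbations of unbounded norm.

\begin{corollary}\label{cor}
Assume only \eqref{moments}, and fix $\epsilon>0$.
\begin{enumerate}
\item Let $C_n$ have rank at most $r$, bounded norm, and no eigenvalue with modulus in $[1+\epsilon,1+3\epsilon]$. W.h.p. $X+C_n$ and $C_n$ have equally many eigenvalues of modulus above $1+2\epsilon$, and these can be matched within distance $O_\PP(n^{-1/(2r)})$.
\item Let $C_n=\theta_nuu^*$ with $\|u\|=1$ and $|\theta_n|\to\infty$. W.h.p. $X+C_n$ has exactly one eigenvalue $\lambda$ of modulus above $1+\epsilon$, and $\sqrt n(\lambda-\theta_n)=u^*A_nu+o_\PP(1)$.
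\end{enumerate}
\end{corollary}

Taking $u=n^{-1/2}(1,\dots,1)^T$ and $\theta_n$ proportional to $\sqrt n$ gives the i.i.d. matrix with nonzero mean. This answers the question in \cite[Remark 1.3]{Han}. For that model under four moments, see \cite{Sil,Tao}.

\subsection{Finite rank perturbation: the critical regime}

Let $p=p_1$ and let $d_1$ be the number of blocks of size $p$. When $|\theta|-1$ is of order $n^{-1/(2p+1)}$, the fluctuation $\sigma_n^{1/p}$ is as large as the distance to the unit circle, and the limit changes.

\begin{theorem}\label{critical}
Assume \eqref{moments}, \eqref{jordan}, $\limsup_n\rho(\Theta')<1$, and
$$
\E|a|^\alpha<\infty\quad\text{for some}\quad\alpha>2+\frac{2}{4p+1}.
$$
Put $\delta=n^{-1/(2p+1)}$ and let $\theta=\omega(1+t_n\delta)$, with $|\omega|=1$ fixed and $t_n\geq-1/\delta$ real.
\begin{enumerate}
\item If $t_n\to-\infty$, then $\rho(X+C_n)\leq1+o_\PP(\delta)$.
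\item Suppose $t_n\to t\in\mathbb R$. Let $\Gamma$ have i.i.d. standard Gaussian entries, real if $\tau=\omega^2$ and complex otherwise. Pass to a subsequence along which $(v_b^*\Gamma u_{b'})_{b,b'\leq d_1}$ converges in law, and let $\mathcal B_s$ be the matrix Brownian motion with this limit law at time one. For $\Re w>0$ put $\mathcal G(w)=\int_0^\infty e^{-ws}d\mathcal B_s$ and
$$
\Phi(w)=\det\big(\omega^p(w-t)^p\,\Id-\mathcal G(w)\big)\prod_{b>d_1}(w-t)^{p_b}.
$$
The points $(\lambda/\omega-1)/\delta$, $\lambda\in\spec(X+C_n)$, converge in law to the zeros of $\Phi$, in the vague topology on $\{\Re w>0\}$. Moreover
$$
\delta^{-1}\big(\rho(X+C_n)-1\big)\overset{\mathrm{law}}{\longrightarrow}\max\{\Re w:\Phi(w)=0\},
$$
and the limit is almost surely positive and finite.
\end{enumerate}
\end{theorem}

For real entries with more than $12/5$ moments, it follows that $n^{1/3}(\rho(X+e_1e_1^*)-1)$ converges to the largest real part of a solution of $w=\int_0^\infty e^{-ws}d\mathcal B_s$, with $\mathcal B$ a standard real Brownian motion.

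For critical perturbations of Ginibre matrices, Liu and Zhang \cite{LZ} computed the correlations at the smaller scale $n^{-1/2}$, and Wu \cite{Wu} states an upper bound of order $n^{-1/4}$ for the displacement of a rank one outlier. A window of width $n^{-1/3}$ is known for rank one non-Hermitian perturbations of Hermitian matrices \cite{DE,FKP}. Zeros of Gaussian analytic functions describe outliers in other regimes in \cite{Tao,BC}.

Our last theorem shows that the moment exponents above are optimal.

\begin{theorem}\label{sharp}
Let $p\geq1$, $\alpha\geq2$ and $2-4/\alpha<\gamma\leq1/(2p+1)$. Put $\theta=1+n^{-\gamma}$ and $C_n=\diag(J_p(\theta),0)$. There is a real symmetric variable $a$ satisfying \eqref{moments} and $\E|a|^\alpha<\infty$ such that, along a subsequence,
$$
n^{(1-\gamma)/(2p)}\dist\big(\theta,\spec(X+C_n)\big)\to0\quad\text{in probability}.
$$
Hence the conclusion of Theorem \ref{main} fails if $\gamma<1/(2p+1)$, and that of Theorem \ref{critical} fails if $\gamma=1/(2p+1)$.
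\end{theorem}

\begin{remark}
All our limits are in probability or in law. We do not treat the borderline exponents, perturbations of unbounded rank, or the sparse and product models of \cite{Han}.
\end{remark}

\section{Resolvent of an i.i.d. matrix with more than two moments}\label{sec2}

Here we prove Theorem \ref{resolvent} under \eqref{adm}. Put $\mu=\E|a|^\alpha$ and
\begin{gather*}
\eta=\tfrac18\big(2-\tfrac4\alpha-\gamma\big),\qquad k=\lceil\delta^{-1}\log^2n\rceil,\qquad B=n^{2/\alpha-1/2+2\eta},\\
\beta=B\sqrt{k/n},\qquad\kappa=\sqrt{k/n}\,\log n .
\end{gather*}
For large $n$,
\begin{equation}\label{param}
\beta\leq n^{-\eta},\qquad k^2/n\leq n^{-4\eta},\qquad 1-\alpha/2+\alpha\eta\leq-\alpha\eta .
\end{equation}
A vector is \emph{flat} if all its coordinates have modulus at most $2\kappa$. The letter $C$ denotes constants independent of $n$.

\subsection{Counting walks}

A walk $w=(i_0,\dots,i_\ell)$ in $[n]=\{1,\dots,n\}$ has length $|w|=\ell$ and directed edges $(i_{s-1},i_s)$, loops being allowed. Put $X_w=\prod_sX_{i_{s-1}i_s}$. A walk of positive length is a \emph{path} if its vertices are distinct, a \emph{cycle} if $i_0=i_\ell$ is the only coincidence, and \emph{simple} in either case.

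A set of edges is \emph{tame} if $n^{\eta|w|}|X_w|$ is at most $B$ for every path $w$ in it, and at most $1$ for every cycle in it. Let $\Omega$ be the event that $[n]^2$ is tame. Markov's inequality with exponent $\alpha$ gives
\begin{equation}\label{good}
\PP(\Omega^c)\leq(nB^{-\alpha}+1)\sum_{\ell\geq1}\big(\mu n^{1-\alpha/2+\alpha\eta}\big)^\ell=O(n^{-\alpha\eta}).
\end{equation}
For a family $\mathbf w$ of walks, let $X_{\mathbf w}$ be the product of the $X_w$. Let $\chi_{\mathbf w}$ be the indicator that the edges traversed at least twice by $\mathbf w$ form a tame set. On $\Omega$ all these indicators equal one. Also
\begin{equation}\label{vanish}
\E\big[\chi_{\mathbf w}\chi_{\mathbf w'}X_{\mathbf w}\overline{X_{\mathbf w'}}\big]=0
\end{equation}
if some edge is traversed exactly once by $\mathbf w$ and $\mathbf w'$ together, because neither indicator depends on that entry. This remains true if individual factors $X_w$ are conjugated. The expectations exist, since $\chi_{\mathbf w}$ bounds each repeated entry of $\mathbf w$ by $B$.

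The \emph{graph} of a collection of walks consists of the edges they traverse, each taken once. An edge is \emph{thick} if it is traversed at least three times in total, and \emph{thin} otherwise. A vertex is \emph{singular} if it meets a thick edge, or has in-degree or out-degree at least two.

Fix integers $h,K$, bounded vectors $u_b,v_b$ for $b\leq h$, and a division of $[h]$ into two groups, the second possibly empty. A \emph{configuration} consists of walks $w_1,\dots,w_h$ with lengths in $[1,k]$, each visiting every vertex at most $K$ times, such that no edge is traversed exactly once in total. The two groups form families $\mathbf w,\mathbf w'$. The \emph{weight} of the configuration is
$$
(n/k)^{h/2}\prod_{b\leq h}\big|v_b(\text{start of }w_b)\,u_b(\text{end of }w_b)\big|\cdot\E\big[\chi_{\mathbf w}\chi_{\mathbf w'}|X_{\mathbf w}X_{\mathbf w'}|\big].
$$
We need two settings.
\begin{itemize}
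\item[(A)] Each family consists of one walk. A configuration is \emph{regular} if $w_1=w_2$ and this walk is simple.
\item[(B)] All the vectors are flat. A configuration is \emph{regular} if the walks form pairs of identical paths, different pairs being vertex disjoint.
\end{itemize}

\begin{lemma}\label{count}
Put $c=\eta/18$ and fix $R\geq0$. In either setting, the configurations with at least $R$ visits to singular vertices have total weight at most $n^{-cR+o(1)}$. The configurations that are not regular have total weight at most $n^{-c+o(1)}$.
\end{lemma}

\begin{proof}
Let $m_e,m_e'$ count the traversals of $e$ by $\mathbf w,\mathbf w'$. For a function $g$ on edges, let $\dv g(x)$ be its sum over the edges leaving $x$ minus its sum over the edges entering $x$. Thus $\dv m(x)$ is the number of walks of $\mathbf w$ starting at $x$ minus the number ending there. Let $s_x$ and $t_x$ count the thin and thick half-edges at $x$, a loop giving two. Let $j_x$ count the starts and ends of walks at $x$. Put
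$$
\Delta_x=|\dv m(x)|+|\dv m'(x)|\leq j_x,\qquad \sigma_x=s_x+\Delta_x/2 .
$$
For thick $e$ put $f_e=m_e+m_e'-\alpha\geq1/3$, and let $F_x$ be the sum of $f_e$ over the thick half-edges at $x$.

\emph{Step 1: the thick edges.} Put $\pi_x=0$ if $t_x=0$, and $\pi_x=\sigma_x+\frac\alpha2(t_x-2)$ otherwise. We claim that
\begin{equation}\label{thick}
\chi_{\mathbf w}\chi_{\mathbf w'}\prod_{e\text{ thick}}|X_e|^{f_e}\leq\prod_xB^{\pi_x}n^{-\eta F_x/2}.
\end{equation}
Split $f=g+g'$ as follows. If $m_e,m_e'\geq2$, let $g_e=m_e-\alpha/2$ and $g_e'=m_e'-\alpha/2$. On any other thick edge exactly one of $m_e,m'_e$ is at least two, and we give all of $f_e$ to the corresponding function. On thin edges let $g=g'=0$.

Suppose $\chi_{\mathbf w}=1$. Let $H(x)$ be the supremum of $n^{\eta|w|}|X_w|$ over walks in $\{e:m_e\geq2\}$ ending at $x$, including the walk of length zero. Erasing cycles shows that $1\leq H\leq B$. For an edge $(x,y)$ of this set we have $n^\eta|X_{xy}|\leq H(y)/H(x)$. Since $\sum_x\dv g(x)=0$,
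$$
\prod_e(n^\eta|X_e|)^{g_e}\leq\prod_xH(x)^{-\dv g(x)}\leq\prod_xB^{|\dv g(x)|/2}.
$$
The same holds for $g'$ when $\chi_{\mathbf w'}=1$. So \eqref{thick} follows once we show, for $t_x\geq1$,
\begin{equation}\label{div}
|\dv g(x)|+|\dv g'(x)|\leq\Delta_x+2s_x+\alpha(t_x-2).
\end{equation}
Put $y=m-g$ and $y'=m'-g'$. These functions are nonnegative, with sum $2$ on thin edges and $\alpha$ on thick edges. Moreover $g_e>0$ implies $y_e\geq y'_e$, and $g'_e>0$ implies $y'_e\geq y_e$.

If both divergences in \eqref{div} vanish, then $t_x\geq2$ because $f>0$, and \eqref{div} holds. Suppose both are nonnegative and one is positive. The left side is $\dv(m+m')-\dv(y+y')$. Some thick half-edge leaves $x$, and it contributes $-\alpha$ to $-\dv(y+y')$. The other half-edges contribute at most $2s_x+\alpha(t_x-1)$, giving \eqref{div}. Suppose next that $\dv g>0>\dv g'$. The left side is $\dv(m-m')-\dv(y-y')$. There is an outgoing half-edge with $g>0$ and an incoming one with $g'>0$. Each contributes at most zero to $-\dv(y-y')$, and the others contribute at most $2s_x+\alpha(t_x-2)$. The remaining cases are symmetric.

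\emph{Step 2: skeletons.} Call $x$ a \emph{node} if it is singular or $j_x\geq1$. Any other vertex has one incoming and one outgoing edge, both thin. The thin edges therefore split into \emph{chains}, which run from a node to a node through vertices that are not nodes. Suppose there are $N$ nodes, $T=\frac12\sum t_x$ thick edges and $S=\frac12\sum s_x$ chains, the sums being over nodes. Number the nodes in any of the $N!$ ways, and order the traversals of each edge by walk index and then by time. The numbered configuration is determined by the following data.
\begin{itemize}
\item The type of each node. This lists its half-edges with their directions and multiplicities, which outgoing traversal follows each incoming one, and which traversals begin or end which walks. A node is visited at most $hK$ times, so there are at most $C$ types.
\item Matchings of outgoing with incoming half-edges, thick and thin separately. There are at most $T!\,S!$ choices.
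\item The lengths of the chains. Their sum is at most $hk$, which leaves at most $(hk)^S/S!$ choices.
\item The labels in $[n]$ of all vertices.
\end{itemize}
After \eqref{thick} is applied, each thin edge contributes $\E|X_e|^2=1/n$ and each thick edge contributes $\E|X_e|^\alpha=\mu n^{-\alpha/2}$. Summed over its interior labels, a chain thus contributes at most $1/n$. The label of a node $x$ contributes $\Lambda_x$, the sum over $i\in[n]$ of the product of the moduli of the $i$-th coordinates of the $j_x$ vectors attached to $x$. Finally,
$$
T!/N!\leq T^{(T-N)_+}\leq\prod_x(hk)^{(t_x/2-1)_+}.
$$
The configurations with $N$ nodes therefore have total weight at most the sum, over their at most $C^N$ sequences of types, of $C^N\prod_x\Psi_x$, where
$$
\Psi_x=\Lambda_x\,(n/k)^{j_x/4}\,(k/n)^{s_x/2}\,n^{-\alpha t_x/4}\,k^{(t_x/2-1)_+}\,B^{\pi_x}\,n^{-\eta F_x/2}.
$$

\emph{Step 3: the factor of a node.} Drop the subscript $x$. If $j=0$ then $\Lambda=n$ and $\Delta=0$. If $j\geq1$, then
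$$
\Lambda\,(n/k)^{(j+\Delta)/4}\leq n^{1+o(1)}.
$$
Indeed, for $j=1$ we have $\Lambda\leq C\sqrt n$. For $j\geq2$ in (A) we have $\Lambda\leq C$ and $j+\Delta\leq4$. For $j\geq2$ in (B) we have $\Lambda\leq C\kappa^{j-2}$ and $\Delta\leq j$. So, apart from a factor $n^{o(1)}$ at no more than $2h$ nodes, the first three factors of $\Psi$ have product at most $n(k/n)^{\sigma/2}$. We omit that factor below.

Suppose $x$ is singular. If $t=0$, its out-degree and in-degree $s^+,s^-$ satisfy $2|s^+-s^-|\leq\Delta$. Hence $\sigma\geq2\max(s^+,s^-)\geq4$, and
$$
\Psi\leq n(k/n)^{\sigma/2}\leq(k^2/n)^{\sigma/4}\leq n^{-\eta\sigma}.
$$
If $t=1$, then
$$
\Psi\leq\beta^\sigma n^{1-\alpha/4}B^{-\alpha/2}n^{-\eta F/2}\leq\beta^\sigma n^{-\eta F/2}.
$$
If $t\geq2$, then
$$
\Psi\leq\beta^\sigma n^{1-\alpha/2}\big(n^{-\alpha/4}k^{1/2}B^{\alpha/2}\big)^{t-2}n^{-\eta F/2}\leq\beta^\sigma n^{-\eta F/2},
$$
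because the bracket is at most $\beta^{\alpha/2}$. In each case $\Psi\leq n^{-\eta(s+F/2)}$ by \eqref{param}. As $f_e+\alpha\leq9f_e$, the number $\nu_x$ of visits to $x$ is at most $2s+9F$. We conclude that $\Psi_x\leq n^{-c\nu_x}$.

There are at most $2h$ nodes that are not singular, and they are of three kinds.
\begin{itemize}
\item[(i)] $s=1$, and two walks start at $x$ or two walks end there. Then $\Psi\leq C$.
\item[(ii)] $s=2$, with one start and one end. Then $\Psi\leq C\sqrt{k/n}$.
\item[(iii)] $s=2$, with two starts and two ends. Then $\Psi\leq C$ in (A), and $\Psi\leq C\kappa^2$ in (B).
\end{itemize}

\emph{Step 4: summation.} The first total weight is at most
$$
n^{o(1)}\sum_{N\geq1}C^Nn^{-c\max(R,N-2h)}\leq n^{-cR+o(1)}.
$$
If every node is of kind (i) or (iii), the walks start in pairs, follow one chain, and end together. Hence a configuration that is not regular has a singular node, a node of kind (ii), or, in (B), a node of kind (iii). Each of these supplies a factor $n^{-c}$, which proves the second assertion.
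\end{proof}

\subsection{Reduction to simple walks}

Define
$$
P_\ell(v,u)=\sqrt n\sum_{w=(i_0,\dots,i_\ell)\text{ simple}}\overline{v(i_0)}X_wu(i_\ell),\qquad
\xi^0_{v,u}(z)=\sum_{1\leq\ell<k}z^\ell P_\ell(v,u).
$$
By second moments we always mean those with and without conjugation. The variables $X_w$ of two simple walks are uncorrelated unless the walks are equal or are rotations of one cycle. There are $n^{\ell-1}(1+O(k^2/n))$ simple walks of length $\ell<k$ with given ends. At most $\ell n^{\ell-2}$ cycles start at a given vertex and pass through a second given vertex, so distinct rotations contribute $O(k/n)$ to a second moment. Consequently,
\begin{equation}\label{cov}
\begin{gathered}
\text{the $P_\ell$ are uncorrelated for different $\ell$, and for each $\ell<k$ the}\\
\text{$P_\ell(v_b,u_b)$ have the second moments of the $v_b^*\Gamma_\ell u_b$ up to $O(k^2/n)$.}
\end{gathered}
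\end{equation}

\begin{lemma}\label{approx}
Let $u,v$ be bounded vectors. There is a random polynomial $\mathcal R$ with $\sup_{|z|\leq1}\E|\mathcal R(z)|^2=o(1/\delta)$ such that w.h.p., for all $|z|\leq1-\delta$, the matrix $\Id-zX$ is invertible and
$$
\xi_{v,u}(z)=\xi^0_{v,u}(z)+\mathcal R(z)+O(n^{-3}).
$$
\end{lemma}

\begin{proof}
Let $\nu(w)$ count the visits of $w$ to the vertices that are singular for $w$ alone. Such vertices stay singular when $w$ is extended or other walks are added. Every other vertex is visited at most three times. Put $L=\lceil20/c\rceil$, and let $\mathcal W$ be the set of walks with $0\leq|w|<k$ and $\nu(w)<L$. It is closed under deleting the first step. Let $\partial\mathcal W$ consist of the walks outside $\mathcal W$ that fall in $\mathcal W$ when their first step is deleted. They satisfy $\nu(w)\geq L$ or $|w|=k$. Walks in either set visit each vertex at most $L+1$ times.

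Let $Z(z)_{ij}$ and $D(z)_{ij}$ be the sums of $z^{|w|}\chi_wX_w$ over the walks from $i$ to $j$ in $\mathcal W$ and in $\partial\mathcal W$, respectively. On $\Omega$,
$$
(\Id-zX)Z(z)=\Id-D(z).
$$
Use \eqref{vanish} and Lemma \ref{count} in setting (A), with coordinate vectors. Each coefficient of $Z(z)_{ij}$ or $D(z)_{ij}$ has second absolute moment at most $n^{o(1)}$. For the coefficients of $D(z)_{ij}$ of degree less than $k$, the bound is $n^{-20+o(1)}$. Since $k\leq\sqrt n$ and $(1-\delta)^k\leq e^{-\log^2n}$, bounding operator norms by Hilbert--Schmidt norms gives
$$
\E\sup_{|z|\leq1-\delta}\|Z(z)\|\leq n^2,\qquad\E\sup_{|z|\leq1-\delta}\|D(z)\|\leq n^{-8}.
$$
So w.h.p. $\Id-zX$ is invertible throughout this disk, with inverse $Z(\Id-D)^{-1}=Z+O(n^{-4})$.

Simple walks have $\nu(w)=0$ and $\chi_w=1$. Therefore $\mathcal R=\sqrt n\,v^*(Z-\Id)u-\xi^0_{v,u}$ is a sum over walks that are not simple. The second assertion of Lemma \ref{count} gives $\E|\mathcal R(z)|^2\leq kn^{-c+o(1)}=o(1/\delta)$.
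\end{proof}

\begin{proof}[Proof of Theorem \ref{resolvent} (1) and (2) under \eqref{adm}]
Part (1) is contained in Lemma \ref{approx}. Put $s=1-\delta/2$. For $f$ holomorphic in the unit disk, Cauchy--Schwarz applied to its power series gives
$$
\sup_{|z|\leq1-\delta}|f(z)|^2\leq\frac C\delta\int_0^{2\pi}|f(se^{i\phi})|^2d\phi .
$$
Take $f=(1-\omega z)^{-3/4}(\xi^0_{v,u}+\mathcal R)$. On $|z|=s$ we have $\E|\xi^0_{v,u}+\mathcal R|^2\leq C/\delta$ by \eqref{cov}. Also $\int|1-se^{i\phi}|^{-3/2}d\phi\leq C\delta^{-1/2}$. Hence $\E\sup|f|^2\leq C\delta^{-5/2}$, which proves (2).
\end{proof}

\subsection{The Gaussian limit}

Call a sequence of centered random vectors with bounded second moments \emph{asymptotically Gaussian} if, along any subsequence on which the second moments converge, it converges in law to the centered Gaussian vector with those moments. For $\mathcal J\subset[n]$, let $P^{\mathcal J}_\ell$ be the part of $P_\ell$ that comes from paths inside $\mathcal J$.

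\begin{lemma}\label{flat}
For deterministic $\mathcal J$, finitely many bounded flat vectors $u_b,v_b$, and $|z_b|\leq1-\delta$, the vector with coordinates $Y_b=\sqrt\delta\sum_{1\leq\ell<k}z_b^\ell P_\ell^{\mathcal J}(v_b,u_b)$ is asymptotically Gaussian.
\end{lemma}

\begin{proof}
Let $Q$ be a product of $h$ factors, each some $Y_b$ or $\overline{Y_b}$. Expand $Q$ over families $\mathbf w$ of $h$ paths, and define $\widetilde Q$ by inserting $\chi_{\mathbf w}$ in each term. Note that $n\delta=n^{o(1)}n/k$. Lemma \ref{count} in setting (B), with $2h$ walks and $R=0$, gives $\E|\widetilde Q|^2\leq n^{o(1)}$. As $Q=\widetilde Q$ on $\Omega$, Cauchy--Schwarz and \eqref{good} yield $\E[Q1_\Omega]=\E\widetilde Q+o(1)$. The same lemma, with the second family empty, shows that only regular configurations contribute to $\E\widetilde Q$, up to $o(1)$.

The graph of a regular configuration is a disjoint union of paths. So $1-\chi_{\mathbf w}$ is at most the sum of $(n^{\eta|w|}|X_w|/B)^{\alpha-2}$ over its subpaths $w$, and
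$$
\frac{\E[(1-\chi_{\mathbf w})|X_{\mathbf w}|]}{\E|X_{\mathbf w}|}\leq hkB^{2-\alpha}\sum_{\ell\geq1}\big(\mu n^{1-\alpha/2+\alpha\eta}\big)^\ell=O(\beta^2).
$$
The expected moduli of the regular terms have bounded sum, since $\delta\sum_\ell(1-\delta)^{2\ell}\leq1$. We may thus remove $\chi_{\mathbf w}$, after which the expectation factors over the pairs. In the factored sum we may drop the disjointness of the pairs: coincidences involving an interior vertex cost $O(k^2/n)$, and coincidences of endpoints cost $O(\kappa^2)$. What remains is Wick's formula in the second moments of $(Y_b)$. The method of moments applies to $(Y_b1_\Omega)$, and $\PP(\Omega)\to1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{resolvent} (3) under \eqref{adm}]
By Lemma \ref{approx} we may replace $\xi$ by $\xi^0$. Tightness follows from \eqref{cov}. Let $\mathcal I$ be the set of indices at which some $u_b$ or $v_b$ exceeds $\kappa$ in modulus, and let $\mathcal J=[n]\setminus\mathcal I$. Then $|\mathcal I|=o(n/k)$. Delete from $P_\ell$ the walks with an interior vertex in $\mathcal I$, and the cycles that start in $\mathcal J$. By the count leading to \eqref{cov}, the deleted part has squared $L^2$ norm $O(k|\mathcal I|/n+\kappa^2+k/n)=o(1)$, uniformly in $\ell$.

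We suppress the index $b$. For $j\in\mathcal J$ put
\begin{gather*}
x_j=\sum_{i\in\mathcal I}\overline{v(i)}a_{ij},\qquad y_j=\sum_{i\in\mathcal I}a_{ji}u(i),\\
\overline{\hat v(j)}=\overline{v(j)}+zn^{-1/2}x_j,\qquad\hat u(j)=u(j)+zn^{-1/2}y_j .
\end{gather*}
The $x_j$ and $y_j$ are independent, and have bounded $\alpha$-th moments by Rosenthal's inequality. Sort the remaining walks according to whether they have zero, one, or more vertices in $\mathcal J$. Up to an error tending to zero in $L^2$, this gives $\sqrt\delta\,\xi^0=T_0+T_1+T_2$, where
\begin{gather*}
T_0=\sqrt\delta\,z\sum_{i,i'\in\mathcal I}\overline{v(i)}a_{ii'}u(i'),\qquad
T_2=\sqrt\delta\sum_{1\leq\ell<k}z^\ell P^{\mathcal J}_\ell(\hat v,\hat u),\\
T_1=\sqrt\delta\sum_{j\in\mathcal J}\Big(zx_ju(j)+z\overline{v(j)}y_j+z^2n^{-1/2}x_jy_j\Big).
\end{gather*}
We have added some walks of lengths $k$ and $k+1$, which are negligible because of the factor $z^k$. The vector $T_0$ is independent of $(T_1,T_2)$. The vector $T_1$ is asymptotically Gaussian by Lyapunov's theorem, since the $\alpha$-th moments of its summands add up to $O(\kappa^{\alpha-2}+n^{1-\alpha/2})$.

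In $T_2$, replace by zero the coordinates of $\hat u,\hat v$ that exceed $2\kappa$ in modulus. The part removed from $\hat u$ has expected squared norm at most $4\E[|y_j|^21_{|y_j|>\kappa\sqrt n}]=o(1)$, and likewise for $\hat v$. Conditionally on the entries outside $\mathcal J\times\mathcal J$, the covariance of $P_\ell^{\mathcal J}(\hat v,\hat u)$ and $P_\ell^{\mathcal J}(\hat v',\hat u')$ is a deterministic number in $[0,1]$ times
$$
\sum_{i\neq j}\overline{\hat v(i)}\hat v'(i)\,\hat u(j)\overline{\hat u'(j)},
$$
and a similar formula holds without conjugation. The $\hat u$'s are independent of the $\hat v$'s, so the replacement changes $T_2$ by $o(1)$ in $L^2$. By the law of large numbers, all Hermitian and bilinear inner products among the $\hat u$'s, and among the $\hat v$'s, are within $o(1)$ of their means in $L^1$. The missing terms $i=j$ are negligible by flatness. Thus the conditional second moments of $T_2$ are asymptotically deterministic in $L^1$, and w.h.p. the vectors have bounded norm. Lemma \ref{flat}, applied conditionally, shows that $T_2$ is asymptotically Gaussian and asymptotically independent of $(T_0,T_1)$.

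Hence, up to an error vanishing in $L^2$, $\sqrt\delta\,\xi^0$ is the sum of $T_0$ and an independent, asymptotically Gaussian vector. So is $\sqrt\delta\,v^*\mathcal A(z)u$, by Lyapunov's theorem, because the entries of $A_n$ outside $\mathcal I\times\mathcal I$ have coefficients $O(\kappa)$. By \eqref{cov} the two vectors have the same second moments up to $o(1)$. Their Gaussian parts therefore have the same limits.
\end{proof}

\section{Resolvent of an i.i.d. matrix with only a second moment}

We use the following result of Bordenave, Chafa\"i and Garc\'ia-Zelada \cite[Theorem 1.2]{BCG}. Under \eqref{moments}, $q_n(z)=\det(\Id-zX)$ converges in law, for locally uniform convergence on the unit disk, to a random holomorphic function that almost surely has no zeros.

\begin{proof}[Proof of Theorem \ref{resolvent} when $\inf_n\delta_n>0$]
Put $s=1-\inf_n\delta_n$. The quoted result gives (1), and also $\sup_{|z|\leq s}|q_n|^{-1}=O_\PP(1)$. We may take $u,v$ to be unit vectors. The function
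$$
g_n(z)=q_n(z)\xi_{v,u}(z)=-\sqrt n\,\frac{d}{dt}\Big|_{t=0}\det\big(\Id-zX(\Id+tuv^*)\big)
$$
is a polynomial. By the Cauchy--Binet formula, its coefficient of $z^\ell$ is
$$
g_{n,\ell}=(-1)^{\ell+1}\sqrt n\operatorname{Tr}\big((\wedge^\ell X)D_\ell\big),\qquad D_\ell=\frac{d}{dt}\Big|_{t=0}\wedge^\ell(\Id+tuv^*).
$$
The operator $D_\ell$ is contraction with $v^*$ followed by exterior multiplication by $u$. It has norm at most one and rank at most $\binom{n-1}{\ell-1}$. The entries of $\wedge^\ell X$ are the $\ell\times\ell$ minors of $X$, which are orthogonal in $L^2$ with squared norm $\ell!\,n^{-\ell}$. Hence
$$
\E|g_{n,\ell}|^2\leq n^{1-\ell}\ell!\binom{n-1}{\ell-1}\leq\ell,
$$
and similarly the coefficients of $q_n$ satisfy $\E|q_{n,\ell}|^2\leq1$. So $\E\sup_{|z|\leq s}|g_n|$ is bounded, and (2) follows.

Let $a^{(K)}$ be $a1_{|a|\leq K}$, centered and scaled to variance one. Use the superscript $(K)$ for objects built from these truncated entries. Then $\varrho_K=\E[a\overline{a^{(K)}}]\to1$ as $K\to\infty$. A minor of $X$ is orthogonal to all minors of $X^{(K)}$ except the corresponding one, with which it has inner product $\ell!\,n^{-\ell}\varrho_K^\ell$. Thus
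$$
\E|g_{n,\ell}-g^{(K)}_{n,\ell}|^2\leq\ell(2-2\Re\varrho_K^\ell),\qquad\E|q_{n,\ell}-q^{(K)}_{n,\ell}|^2\leq2-2\Re\varrho_K^\ell .
$$
Summing over $\ell$, we see that $\E\sup_{|z|\leq s}(|g_n-g_n^{(K)}|+|q_n-q_n^{(K)}|)\to0$ as $K\to\infty$, uniformly in $n$. Together with the bounds on $g_n$ and $1/q_n$, this gives, for every $\epsilon>0$,
$$
\lim_{K\to\infty}\limsup_{n\to\infty}\PP\Big(\sup_{|z|\leq s}|\xi_{v,u}-\xi_{v,u}^{(K)}|>\epsilon\Big)=0 .
$$
The laws of the vectors $(v_b^*\mathcal A^{(K)}(z_b)u_b)_b$ also approach those of $(v_b^*\mathcal A(z_b)u_b)_b$ uniformly in $n$. Indeed $\E|v^*(A_n-A_n^{(K)})u|^2=\E|a-a^{(K)}|^2$, and $\tau^{(K)}\to\tau$. Section \ref{sec2} proves (3) for each bounded variable $a^{(K)}$, and letting $K\to\infty$ proves it for $a$.
\end{proof}

\section{Perturbation in the supercritical regime}

As in \cite{Tao}, Sylvester's identity gives, for $|\lambda|>\rho(X)$,
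\begin{equation}\label{secular}
\det(\lambda-X-C_n)=\lambda^{-r}\det(\lambda-X)\det\big(\lambda-\Theta-\mathcal E(\lambda)\big),
\end{equation}
where $\mathcal E(\lambda)=V^*((\Id-X/\lambda)^{-1}-\Id)U$. The entries of $\mathcal E(\lambda)$ have the form $n^{-1/2}\xi_{v,u}(1/\lambda)$.

For an $r\times r$ matrix $\mathcal E$, let $\mathcal E^\circ$ be its $d\times d$ submatrix on the last rows and first columns of the Jordan blocks in \eqref{jordan}. The next lemma is a form of Lidskii's classical reduction; see \cite{MBO}, and \cite{BR,Raj} for its use with outliers.

\begin{lemma}\label{lidskii}
There is $c_0>0$, independent of $n$, such that for $|\zeta|+\|\mathcal E\|<c_0$ the function $\det(\theta+\zeta-\Theta-\mathcal E)$ is a nonvanishing holomorphic multiple of
$$
\det\Big(\diag(\zeta^{p_b})_{b\leq d}-\mathcal E^\circ+O\big(\|\mathcal E\|(|\zeta|+\|\mathcal E\|)\big)\Big).
$$
The error term is holomorphic in $(\zeta,\mathcal E)$.
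\end{lemma}

\begin{proof}
At $(\zeta,\mathcal E)=(0,0)$, the last rows and first columns of the blocks vanish in $\theta+\zeta-\Theta-\mathcal E$. The complementary submatrix is $\diag(-\Id,\theta-\Theta')$, whose inverse is bounded. Take the Schur complement of this submatrix. It is holomorphic near $(0,0)$ with bounded derivatives. It equals $\diag(\zeta^{p_b})$ when $\mathcal E=0$, and its differential in $\mathcal E$ at $(0,0)$ is $-\mathcal E^\circ$. Taylor's formula finishes the proof.
\end{proof}

\begin{lemma}\label{nondeg}
Suppose $\liminf|\theta|>0$ and let $\mathcal K\subset[d]$. Let $\Gamma$ have i.i.d. centered Gaussian entries with variance bounded above and away from zero. If $G$ is a limit in law of $(v_b^*\Gamma u_{b'})_{b,b'\in\mathcal K}$ and $G'$ is independent of $G$, then $G+G'$ is almost surely invertible.
\end{lemma}

\begin{proof}
Let $U_{\mathcal K},V_{\mathcal K}$ have columns $u_b,v_b$, $b\in\mathcal K$. By \eqref{jordan}, the columns of $V^*U_{\mathcal K}$ and the rows of $V_{\mathcal K}^*U$ are $\theta$ times distinct coordinate vectors. The singular values of $U_{\mathcal K},V_{\mathcal K}$ are therefore bounded below. For entries of variance one, Cauchy--Binet and the orthogonality of minors give
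$$
\E|\det(V_{\mathcal K}^*\Gamma U_{\mathcal K})|^2=|\mathcal K|!\,\det(V_{\mathcal K}^*V_{\mathcal K})\det(U_{\mathcal K}^*U_{\mathcal K}).
$$
Hence $\E|\det G|^2>0$. Write $G$ as a linear function of independent real Gaussian variables. Given $G'$, $\det(G+G')$ is a polynomial in them whose top homogeneous part $\det G$ is nonzero. It vanishes with probability zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Along a further subsequence, $M$ is the sum of the independent limits coming from $zA_n$ and from $\sum_{\ell\geq2}z^\ell\Gamma_\ell$. After normalization, the entries of the latter matrix have variance $|\theta|^{-2}$. By Lemma \ref{nondeg}, all $M_{\geq p}$, and hence all $M^{(p)}$, are almost surely invertible.

Put $\delta=\frac12(1-|\theta|^{-1})$. This sequence is admissible and comparable to $|\theta|-1$. In both cases $\sigma_n=o(\delta^{p_1})$. Write $\zeta=\lambda-\theta$. For $c_1$ small, the disk $|\zeta|\leq2c_1(|\theta|-1)$ satisfies $|\zeta|<c_0/2$ and $|1/\lambda|\leq1-\delta$. Theorem \ref{resolvent} with $\omega=\theta/|\theta|$ shows that w.h.p. \eqref{secular} holds on this disk, and that $\sup\|\mathcal E(\lambda)\|=O_\PP(\sigma_n)$ there. By Lemma \ref{lidskii} and Rouch\'e's theorem, w.h.p. the disk of half the radius contains exactly $p_1+\dots+p_d$ eigenvalues.

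Fix a block size $p$ and put $\zeta=\sigma_n^{1/p}w$ with $w$ bounded, so that $\zeta=o(\delta)$. Cauchy's estimate gives $\mathcal E(\lambda)-\mathcal E(\theta)=o_\PP(\sigma_n)$. Theorem \ref{resolvent} (3) gives $\mathcal E^\circ(\theta)/\sigma_n\to M$ in law. In Lemma \ref{lidskii}, divide row $b$ by $\sigma_n^{p_b/p}$ if $p_b<p$, and by $\sigma_n$ otherwise. The determinant then converges in law, locally uniformly in $w$ and jointly in $p$, to
$$
\det(-M_{>p})\,\det\big(w^p\Id-M^{(p)}\big)\prod_{b:\,p_b<p}w^{p_b}.
$$
By Hurwitz's theorem, its nonzero roots are the limits of $p\cdot\#\{b:p_b=p\}$ rescaled eigenvalues. The groups obtained for different $p$ live on different scales, so w.h.p. they are disjoint. Their sizes add up to $p_1+\dots+p_d$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(1) On $|\lambda|\geq1+\epsilon$ we have $\sup\|\mathcal E(\lambda)\|=O_\PP(n^{-1/2})$. Triangularizing $\Theta$ gives $\|(\lambda-\Theta)^{-1}\|\leq C\max(1,\dist(\lambda,\spec\Theta)^{-r})$. So for all $t\in[0,1]$, the zeros of $\det(\lambda-\Theta-t\mathcal E(\lambda))$ in this region lie in disks of radius $O_\PP(n^{-1/(2r)})$ around $\spec\Theta$. W.h.p. these disks avoid $|\lambda|=1+2\epsilon$. In each component of their union outside this circle, the number of zeros does not depend on $t$. Now use \eqref{secular}.

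(2) With $z=1/\lambda$ and $\xi=\xi_{u,u}$, the eigenvalue equation reads $z(1+n^{-1/2}\xi(z))=1/\theta_n$. Since $\xi=O_\PP(1)$ uniformly on $|z|\leq(1+\epsilon)^{-1}$, Rouch\'e's theorem gives w.h.p. a single root $z_*$ there, and $\theta_nz_*\to1$ in probability. Finally $\sqrt n(\lambda-\theta_n)=\theta_n\xi(z_*)$, and $\xi(z)=z\,u^*A_nu+O_\PP(|z|^2)$ uniformly near zero.
\end{proof}

\section{Perturbation in the critical regime}

\subsection{The limit law}

\begin{proof}[Proof of Theorem \ref{critical}]
We may assume $\alpha\leq8/3$. The condition on $\alpha$ says exactly that $1/(2p+1)<2-4/\alpha$, so constant multiples of $\delta$ are admissible. Note that $(n\delta)^{-1/2}=\delta^p$.

We first localize the eigenvalues. Fix $\epsilon>0$. By Theorem \ref{resolvent}, uniformly on $|\lambda|\geq1+\epsilon\delta$,
$$
\|\mathcal E(\lambda)\|\leq O_\PP(1)\,\delta^{p-3/4}\min(|\lambda-\omega|,2)^{3/4}.
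$$
On the same set, $\|(\lambda-\Theta)^{-1}\|\leq C\min(|\lambda-\theta|,1)^{-p}$. Let $R\geq\max(1,\sup_nt_n)$ and suppose $|\lambda-\theta|\geq R\delta$. Then $|\theta-\omega|\leq|\lambda-\theta|$, by the choice of $R$ if $t_n\geq0$, and because $|\lambda|\geq1$ if $t_n<0$. So $|\lambda-\omega|\leq2|\lambda-\theta|$, and for large $n$
$$
\|(\lambda-\Theta)^{-1}\mathcal E(\lambda)\|\leq O_\PP(1)\,R^{3/4-p},
$$
where the random factor does not depend on $R$. By \eqref{secular},
\begin{equation}\label{local}
\lim_{R\to\infty}\limsup_{n\to\infty}\PP\big(\exists\lambda\in\spec(X+C_n):|\lambda|\geq1+\epsilon\delta,\ |\lambda-\theta|\geq R\delta\big)=0 .
\end{equation}
If $t_n\to-\infty$, the disk $|\lambda-\theta|<R\delta$ eventually lies in the unit disk. This proves (1).

Now let $t_n\to t$, and put $\lambda=\omega(1+\delta w)$ and $z=1/\lambda$. By Theorem \ref{resolvent} (2), the holomorphic functions $w\mapsto\delta^{-p}\mathcal E(\lambda)$ are tight on compact subsets of $\{\Re w>0\}$. For two points $w,w'$ of this half-plane,
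$$
\delta\sum_{\ell\geq2}(z\overline{z'})^\ell\to\frac1{w+\overline{w'}},\qquad\delta\sum_{\ell\geq2}(\tau zz')^\ell\to\frac{1_{\tau=\omega^2}}{w+w'},
$$
while $\sqrt\delta\,v^*A_nu\to0$ in $L^2$. By Theorem \ref{resolvent} (3), the upper left $d_1\times d_1$ corner of $\delta^{-p}\mathcal E^\circ$ converges in law to $\mathcal G$. Apply Lemma \ref{lidskii} with $\zeta=\omega\delta(w-t_n)$, and divide row $b$ by $\delta^{p_b}$. The determinant converges in law, locally uniformly, to $\Phi$ times a constant of modulus one.

We check that almost surely $\Phi$ has a zero and is not identically zero. By Lemma \ref{nondeg}, the support of $\mathcal B_1$ contains an invertible matrix $G_0$. The function $\psi(w)=(w-1)/(w+1)^2$ is the Laplace transform of $(1-2s)e^{-s}$. So $\psi G_0$ belongs to the Cameron--Martin space of $\mathcal G$, and hence to the support of its law. The maps $\mathcal G\mapsto\sqrt s\,\mathcal G(s\,\cdot)$ preserve this Gaussian law. They are mixing, because the covariances $\sqrt s/(sw+\overline{w'})$ and $\sqrt s/(sw+w')$ tend to zero with $s$. By the ergodic theorem, almost surely $\sqrt{s_j}\,\mathcal G(s_j\,\cdot)\to\psi G_0$ locally uniformly for some sequence $s_j\to0$. Then
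$$
s_j^{d_1/2}\det\big(\omega^p(s_jw-t)^p\Id-\mathcal G(s_jw)\big)\to\det(-G_0)\,\psi(w)^{d_1}.
$$
The limit has an isolated zero at $w=1$, so both claims follow from Hurwitz's theorem.

Hurwitz's theorem now gives the convergence of the point processes. By \eqref{local}, the zeros of $\Phi$ with $\Re w>\epsilon$ almost surely form a bounded set, for each $\epsilon>0$. The maximum in the theorem is therefore attained, finite and positive. Finally $|\lambda|=1+\delta\Re w+O(\delta^2)$ for bounded $w$. With \eqref{local}, this shows that $\max(\epsilon,\delta^{-1}(\rho(X+C_n)-1))$ converges in law to the larger of $\epsilon$ and that maximum. Let $\epsilon\to0$.
\end{proof}

\subsection{Optimality of the moment exponents}

We place a part of the variance on values too rare to appear in the matrix. The spectrum of $X$ then shrinks, and $\theta$ behaves as if it were farther from the edge.

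\begin{proof}[Proof of Theorem \ref{sharp}]
Fix $\gamma'\in(2-4/\alpha,\gamma)$. Let $X'$ be built from any fixed bounded variable satisfying \eqref{moments}, and let $s>1$ satisfy
\begin{equation}\label{range}
\tfrac12n^{-\gamma'}\leq s^2-1\leq2n^{-\gamma'}.
\end{equation}
The matrix $sJ_p(\theta)$ is conjugate to $J_p(s\theta)$ by a diagonal matrix close to $\Id$. So $sC_n$ satisfies \eqref{jordan}, with $s\theta-1$ of order $n^{-\gamma'}$. By case (2) of Theorem \ref{main}, $X'+sC_n$ has an eigenvalue within $O_\PP(n^{-(1-\gamma')/(2p)})$ of $s\theta$. This holds for every sequence $s$ in \eqref{range}. Hence for each $j$, all large $n$ and all such $s$,
\begin{equation}\label{close}
\PP\Big(\dist\big(s\theta,\spec(X'+sC_n)\big)>j^{-1}n^{-(1-\gamma)/(2p)}\Big)\leq1/j .
\end{equation}

We define independent symmetric variables $b_0,b_1,\dots$ and integers $n_j$ inductively, starting from $b_0=\pm1$ and $n_0=1$. Let $a_j$ be $b_0+\dots+b_{j-1}$, scaled to variance one. Let $b_j$ take two opposite nonzero values with total probability $1/(jn_j^2)$, vanish otherwise, and have variance $n_j^{-\gamma'}$. Then
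$$
\|b_j\|_{L^\alpha}=j^{1/2-1/\alpha}\,n_j^{1-2/\alpha-\gamma'/2},
$$
and the exponent of $n_j$ is negative. Choose $n_j$ so large that this norm is at most $2^{-j}$, that $n_j^{\gamma'}\geq2n_{j-1}^{\gamma'}$, and that \eqref{close} holds at $n=n_j$ for the bounded variable $a_j$. Let $a$ be $\sum_{j\geq0}b_j$, scaled to variance one. It has a finite $\alpha$-th moment.

Take $n=n_j$. With probability at least $1-2/j$, the components $b_i$ with $i\geq j$ vanish in all $n^2$ entries. On this event $X=s^{-1}X'$, where $X'$ is built from $a_j$ and
$$
s^2-1=\frac{\sum_{i\geq j}n_i^{-\gamma'}}{\operatorname{Var}(b_0+\dots+b_{j-1})}.
$$
The denominator lies in $[1,2]$, so \eqref{range} holds. As $X+C_n=s^{-1}(X'+sC_n)$, the stated convergence follows from \eqref{close}.

If $\gamma<1/(2p+1)$, then $\sigma_n^{1/p}$ is of order $n^{-(1-\gamma)/(2p)}$, and the limit points in Theorem \ref{main} are almost surely nonzero. If $\gamma=1/(2p+1)$, then $n^{-(1-\gamma)/(2p)}=\delta$ and $t=1$, and $\Phi(1)=-\mathcal G(1)\neq0$ almost surely. In each case the conclusion is incompatible with the convergence just proved.
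\end{proof}

\end{document}
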